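# Dominant-Strategy Spot-Checking with Continuous Grades

Claude

*Autonomous unpublished manuscript*

## Abstract

Peer grading systems motivate students by occasionally comparing their reports with the grade of a teaching assistant (TA). The least TA work that makes careful, honest grading a dominant strategy was previously known for two signals and one reward function. We study continuous signals and arbitrary bounded rewards, for one assignment with a known, smooth and identifiable noise model. We first characterize all dominant-strategy mechanisms: a student's expected reward must be a proper score of her own report plus a term that she cannot influence. If unchecked students earn nothing, it follows, under a completeness condition on the TA's signal, that it is optimal to check each student based on her own report alone. If unchecked students can be rewarded, such mechanisms can be worse than optimal by an unbounded factor. Our main result identifies what to use instead: *call the TA only when the students disagree about whether the assignment passes*. For any number of homogeneous students, and any prior and noise with monotone likelihood ratios, this rule matches the workload of every dominant-strategy mechanism once its rewards are scaled by an absolute constant. The constant we prove, 2400, is not optimized.

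## 1 Introduction

Peer grading lets a large course give more feedback than its staff could write, provided that students take the job seriously. *Peer prediction* encourages this by comparing students' reports with each other (Miller et al., 2005; Dasgupta and Ghosh, 2013), including when reports are ordinal (Chen et al., 2026). Its guarantees depend on how the other students behave. Even the dominant truthfulness of Kong's (2020) mechanism requires peers to treat all tasks alike (Frongillo, 2026).

Fully dominant strategies can be obtained by *spot checking*, that is, by sometimes having a TA grade the assignment too. The question is then how little TA work suffices. Gao et al. (2016) studied checks made with a fixed probability and found that adding any of a large family of peer prediction rules does not help. Zarkoob, Fu and Leyton-Brown (2019) let the probability depend on the reports. They assumed two signals, a reward for matching the TA, and no reward for unchecked students. They proved that it is optimal to check each student with a probability that depends only on her own report. As the most important open direction they named richer signal spaces, where grades are ordered and rewards can reflect the distance to the TA's grade.

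We take up that question for continuous signals, as in the Gaussian models commonly fitted to peer grades (Piech et al., 2013), and we allow every bounded reward function. Under smoothness and identifiability assumptions, we prove the following.

1. A mechanism is dominant-strategy incentive compatible (DSIC) exactly when each student's expected reward is a sufficiently strong proper score of her own report plus a term independent of that report (Theorem 1). Students may be heterogeneous.
2. If unchecked students earn nothing and the TA's signal satisfies a completeness condition, personal checking is exactly optimal (Theorem 2). This extends the conclusion of Zarkoob et al. to continuous signals and arbitrary rewards.
3. Suppose students are homogeneous and signals have monotone likelihood ratios. Then the workload of *any* DSIC mechanism is matched, with a constant factor more reward, by one that checks only when the reports straddle a single pass/fail cutoff (Theorem 3). The constant does not depend on the prior, the noise or the number of students.
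4. In the Gaussian model, when effort costs less than a quarter of the largest reward, the cutoff mechanism's workload vanishes with the noise. The workload of the mechanism classes in the two earlier papers does not (Corollary 1).

Thus peers' reports cannot change a student's incentives at all, yet they can remove almost all of the TA work needed to provide those incentives.

Several ingredients come from elsewhere. Theorem 1 is an analogue of the uniqueness of Groves mechanisms (Green and Laffont, 1977; Holmström, 1979) and likewise rests on an envelope argument. Subtracting a rival's score is the idea behind competitive scoring rules and wagering mechanisms (Kilgour and Gerchak, 2004; Lambert et al., 2015). Sending disputed grades to an adjudicator is common practice. Our contribution is the lower bound showing that nothing else does much better.

The closest result of that kind is by Li et al. (2022), who show that two-action, "V-shaped" scores maximize one forecaster's incentive to learn a one-dimensional mean when the outcome is observed for free. Here observing the outcome is the cost, that cost is shared among students, and scores may depend on the TA's grade in any way. Our proof follows the level-set approach to Cheeger inequalities on the line (Bobkov and Houdré, 1997). Finally, Frongillo, Kash and Monroe (2026) show that real-valued signals can break peer prediction guarantees proved for discrete ones, a theme that Theorem 1 shares.

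Section 2 gives the model. Section 3 proves the characterization and the optimality results. Section 4 compares mechanisms, Section 5 extends the main result to several kinds of students, and Section 6 concludes.

## 2 Model

One assignment is graded by $n\ge2$ students. Its unobserved quality $q\in Q\subseteq\mathbb R$ has prior $\pi$. At cost $c_i>0$, student $i$ can observe a signal $s_i$ in an open interval $G$, with density $f_i(s\mid q)>0$. When called, the TA reports a signal $t$ in an interval or a finite subset of $\mathbb R$, with density or mass function $g(t\mid q)>0$. Signals are independent given $q$, all distributions are commonly known, and all functions are Borel measurable. We make two assumptions throughout.

- **Smoothness.** Each $f_i$ is continuously differentiable in $s$. On compact subintervals of $G$, both $f_i$ and $\partial_sf_i$ are bounded uniformly in $q$.
- **Identifiability.** For each $i$, if $k$ is bounded and $\int k(q)f_i(s\mid q)\,\pi(dq)=0$ for almost every $s$, then $k=0$ $\pi$-almost everywhere.

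Both hold for additive Gaussian noise with any prior. For finite $Q$, identifiability means that the densities are linearly independent.

Students are *homogeneous* if they share one density $f$ and one cost $c$. The model is *ordered* if, for $q<q'$, the ratios $f_i(s\mid q')/f_i(s\mid q)$ and $g(t\mid q')/g(t\mid q)$ are nondecreasing in $s$ and $t$. The TA's noise may always differ from the students'.

**Strategy space.** A student either reports a grade without effort, or pays her cost and reports any function of her signal. She may randomize. Her utility is her reward minus her cost. She is *truthful* if she observes her signal and reports it.

### 2.1 Spot-checking Mechanisms

**Definition 1 (Spot-checking mechanism).** Given reports $r\in G^n$, a mechanism with *cap* $R$ calls the TA with probability $x(r)$. Student $i$ receives $Y_i(r,t)\in[0,R]$ if the TA is called, and $Y_i^0(r)\in[0,R]$ otherwise. Her expected reward given $r$ and $t$ is
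$$p_i(r,t)=(1-x(r))\,Y_i^0(r)+x(r)\,Y_i(r,t).$$
The *TA workload* is $W=\mathbb E[x(s_1,\dots,s_n)]$.

**Definition 2 (DSIC).** A mechanism is DSIC if two conditions hold for each student and all strategies of the others. After observing any signal, reporting it maximizes her expected reward. Moreover, being truthful gives her at least the expected utility of any report made without effort.

Asking for the signal itself loses no generality: a mechanism with other messages can be composed with the students' dominant strategies. Our lower bounds therefore also cover mechanisms in which students round their impressions to a finite scale or report beliefs.

Fix a student. Let $\mu_s$ be the law of $t$ given that her signal is $s$, and let $\bar\mu=\mathbb E\mu_s$. For a bounded function $y$ of $t$, write $y[\mu]=\int y\,d\mu$. A *score* is a bounded function $S(r,t)$ of one report and the TA's signal, and $S(r)$ denotes $S(r,\cdot)$. The score is *proper* if $S(s)[\mu_s]\ge S(r)[\mu_s]$ for all $r,s\in G$. Its *value* is the gain from effort,
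$$\operatorname{val}(S)=\mathbb E\,S(s)[\mu_s]-\sup_r S(r)[\bar\mu].$$

We write $y\simeq y'$ if $\mathbb E[y(t)\mid q]=\mathbb E[y'(t)\mid q]$ for $\pi$-almost every $q$. Such functions have the same expectation given any of the students' signals.

### 2.2 Personal and Cutoff Mechanisms

**Definition 3 (Check-only and personal mechanisms).** A mechanism is *check-only* if every $Y_i^0$ is zero. It is *personal* if, in addition, $p_i(r,t)=x_i(r_i)\,\tilde Y_i(r_i,t)$ with $\tilde Y_i\in[0,R]$, $x_i\in[0,1]$ and $x(r)=\max_i x_i(r_i)$.

The report-sensitive mechanisms of Zarkoob et al. are check-only. They have the form $p_i=x_i(r)Y(r_i,t)$ for a fixed reward function $Y$.

For a cutoff $\theta\in G$, say that a report *passes* the assignment if it exceeds $\theta$. The TA's pass mark is a median $\tau$ of $\mu_\theta$. The TA's *verdict* $\chi_\theta(t)$ is $1$ for $t>\tau$ and $0$ for $t<\tau$. Its value at $\tau$ is chosen in $[0,1]$ so that $\chi_\theta[\mu_\theta]=\frac12$.

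**Definition 4 (Cutoff mechanism).** Fix $\theta\in G$ and $x\in[0,1]$. If all reports pass or all fail, the TA is not called. Otherwise the TA is called with probability $x$. Without a check, everyone receives $R/2$. After a check, student $i$ receives
$$\tfrac R2+R\,\big(\mathbf 1\{r_i>\theta\}-\mathbf 1\{r_{i+1}>\theta\}\big)\big(\chi_\theta(t)-\tfrac12\big),$$
with indices taken modulo $n$.

So a student who disagrees with her neighbor earns $R$ if the TA sides with her and $0$ if the TA sides with the neighbor.

## 3 Optimal DSIC Mechanisms

### 3.1 The Form of DSIC Mechanisms

**Theorem 1.** *In a smooth, identifiable model, a mechanism is DSIC if and only if, for each student $i$, there are a proper score $S_i$ with $\operatorname{val}(S_i)\ge c_i$ and a bounded function $h_i$ such that*
$$p_i(r,\cdot)\simeq S_i(r_i,\cdot)+h_i(r_{-i},\cdot)\qquad\text{for all }r\in G^n.\tag{1}$$
*The score can be taken to have values in $[0,R]$.*

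The proof of necessity has two steps. Step 1 derives an envelope identity for each strategy of a peer, and uses identifiability to make it hold separately for each quality. Step 2 solves the identity. No continuity of the mechanism is assumed.

*Proof.* Sufficiency holds because student $i$ cannot affect the expectation of $h_i$. For necessity, fix $i$ and a peer $j$, and let all remaining students make fixed reports. For two reports $r_j,r_j'$, put
$$\Delta(r_i,q)=\mathbb E\big[p_i(r_i,r_j,\dots,t)-p_i(r_i,r'_j,\dots,t)\mid q\big].$$

**Step 1.** For a Borel set $A\subseteq G$, let $j$ report $r_j$ when $s_j\in A$ and $r_j'$ otherwise. Let $P_A(r_i,q)$ be $i$'s expected reward given her report and the quality. Then
$$P_A(r_i,q)-P_\emptyset(r_i,q)=\Pr[s_j\in A\mid q]\,\Delta(r_i,q).$$
By DSIC, the report $r_i=s$ maximizes $w_A(r_i,s)=\int f_i(s\mid q)P_A(r_i,q)\,\pi(dq)$. This function is differentiable in $s$, with derivative locally bounded uniformly in $r_i$. Under these conditions the envelope theorem (Milgrom and Segal, 2002, Theorem 2) gives, for all $a,b\in G$,
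$$w_A(b,b)-w_A(a,a)=\int_a^b\partial_2w_A(s,s)\,ds.$$
Fix $a$ and define
$$E(b,q)=f_i(a\mid q)\Delta(a,q)+\int_a^b\partial_sf_i(s\mid q)\,\Delta(s,q)\,ds.$$
Subtracting the identity for $\emptyset$ from the identity for $A$ yields
$$\int\Pr[s_j\in A\mid q]\,\big(f_i(b\mid q)\Delta(b,q)-E(b,q)\big)\,\pi(dq)=0.$$
The set $A$ is arbitrary, so identifiability implies that for every $b$,
$$f_i(b\mid q)\,\Delta(b,q)=E(b,q)\quad\text{for almost every }q.\tag{2}$$

**Step 2.** By Fubini's theorem, for almost every $q$, equation (2) holds for almost every $b$. For such $q$, the locally absolutely continuous function $E(\cdot,q)$ satisfies $E'=(\partial_sf_i/f_i)E$ almost everywhere. Hence $E/f_i$ is constant, and $E(b,q)=f_i(b\mid q)\Delta(a,q)$ for every $b$. Substituting in (2) shows that $\Delta(b,\cdot)=\Delta(a,\cdot)$ almost everywhere, for every $b$.

Thus, up to $\simeq$, the difference $p_i(b,r_{-i},\cdot)-p_i(a,r_{-i},\cdot)$ is unchanged when one peer changes her report. It is therefore independent of $r_{-i}$. Fix any $r^0_{-i}$ and set
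$$S_i(r_i)=p_i(r_i,r^0_{-i},\cdot),\qquad h_i(r_{-i},\cdot)=p_i(a,r_{-i},\cdot)-S_i(a).$$
Then (1) holds. DSIC against the constant reports $r^0_{-i}$ says that $S_i$ is proper and has value at least $c_i$. ∎

### 3.2 Optimal DSIC Check-Only Mechanisms

Call the TA's signal *complete* if every bounded $y\simeq0$ satisfies $y(t)=0$ almost surely. This holds for Gaussian noise with a Gaussian prior, and for an informative binary TA signal about a binary quality.

**Theorem 2.** *Consider a smooth, identifiable model in which the TA's signal is complete.*

*(a) For every DSIC check-only mechanism there is a DSIC personal mechanism, with the same cap, that calls the TA with no greater probability at every report profile.*

*(b) Fix a reward function $Y$ such that the functions $Y(r_i,\cdot)$, taken up to null sets, are nonzero and not all proportional. In every DSIC mechanism of the form $p_i=x_i(r)Y(r_i,t)$, the probability $x_i$ depends only on $r_i$.*

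*Proof.* By completeness, (1) is an almost sure equality in $t$ for each $r$.

(a) Let $\underline S_i$ be the essential infimum of the family $\{S_i(r_i):r_i\in G\}$. Since $p_i\ge0$, we have $-h_i(r_{-i},\cdot)\le S_i(r_i)$ almost surely for every $r_i$. Hence $-h_i(r_{-i},\cdot)\le\underline S_i$, and almost surely
$$0\le S_i(r_i)-\underline S_i\le p_i(r,\cdot)\le R\,x(r).$$
Put $x_i(r_i)=\operatorname{ess\,sup}(S_i(r_i)-\underline S_i)/R$, which is at most $x(r)$. Where $x_i(r_i)>0$, put $\tilde Y_i=(S_i(r_i)-\underline S_i)/x_i(r_i)$, truncated to $[0,R]$. The truncation affects only a null set. This personal mechanism is DSIC by Theorem 1.

(b) By (1), the function $\big(x_i(r_i,r_{-i})-x_i(r_i,r'_{-i})\big)Y(r_i,\cdot)$ does not depend on $r_i$. If it were nonzero, every $Y(r_i,\cdot)$ would be proportional to it. So it is zero, and the two probabilities agree. ∎

### 3.3 Near-Optimal DSIC Mechanisms in General

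We now allow rewards without a check. For the rest of this section, students are homogeneous and the model is ordered.

Let $D(\theta)$ be the probability that the students' signals fall on both sides of $\theta$. Define
$$v(\theta)=\min\Big\{\mathbb E\big[\chi_\theta(t)-\tfrac12;\,s>\theta\big],\ \mathbb E\big[\tfrac12-\chi_\theta(t);\,s\le\theta\big]\Big\},\qquad \gamma=\inf_{\theta:\,v(\theta)>0}\frac{D(\theta)}{v(\theta)}.$$
Here $s$ is one student's signal and $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$.

We measure how much a signal moves a student's belief by $\delta(s,s')=\operatorname{TV}(\mu_s,\mu_{s'})$, where $\operatorname{TV}(\mu,\mu')=\sup_X|\mu(X)-\mu'(X)|$. Smoothness makes $\delta$ continuous. Monotone likelihood ratios are preserved under composition of kernels (Karlin, 1968), so $d\mu_{s'}/d\mu_s$ is nondecreasing for $s<s'$. The distance $\delta$ is therefore attained on an upper set of TA signals, and the $\mu_s$-probability of any upper set is nondecreasing in $s$. It follows that
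$$\delta(a,s)\text{ is nondecreasing as }s\text{ moves away from }a.\tag{3}$$
Put
$$V^+(\theta)=\mathbb E[\delta(\theta,s);s>\theta],\qquad V^-(\theta)=\mathbb E[\delta(\theta,s);s<\theta],\qquad V=\min\{V^+,V^-\}.$$

**Lemma 1.** *We have $v(\theta)\ge V(\theta)/2$. If $c/R\le v(\theta)$, the cutoff mechanism with $x=c/(Rv(\theta))$ is DSIC and has workload $\frac cR\cdot\frac{D(\theta)}{v(\theta)}$.*

*Proof.* For $s>\theta$, the ratio $L=d\mu_s/d\mu_\theta$ is nondecreasing. Since $\chi_\theta[\mu_\theta]=\frac12$,
$$\chi_\theta[\mu_s]-\tfrac12=\int(\chi_\theta-\tfrac12)(L-L(\tau))\,d\mu_\theta=\tfrac12\int|L-L(\tau)|\,d\mu_\theta\ge\tfrac12\delta(\theta,s).$$
The inequality holds because $|L-L(\tau)|$ dominates either $(L-1)^+$ or $(1-L)^+$, and both integrate to $\delta(\theta,s)$. The case $s<\theta$ is symmetric. This proves $v\ge V/2$.

It also shows that $S(r,t)=xR\,\mathbf 1\{r>\theta\}(\chi_\theta(t)-\frac12)$ is proper, with value $xRv(\theta)=c$. At every profile, including unanimous ones, $p_i=R/2+S(r_i)-S(r_{i+1})$. Theorem 1 applies, and the workload is $xD(\theta)$. ∎

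**Theorem 3.** *Consider a smooth, identifiable, ordered model with $n\ge2$ homogeneous students, and let $C=2400$. Suppose some DSIC mechanism with cap $R$ has workload $W$. Then:*

*(a) Some DSIC cutoff mechanism with cap $CR$ has workload at most $W$.*

*(b) $W\ge\gamma c/(CR)$.*

*(c) If $\gamma>0$ and $c/R$ is below a positive threshold depending only on the distributions and $n$, some DSIC cutoff mechanism with the same cap $R$ has workload at most $CW$.*

The condition $\gamma>0$ holds when $Q$ is finite, and when prior and noise are Gaussian. Indeed, $v(\theta)\le\min\{\Pr[s>\theta],\Pr[s\le\theta]\}$ and $D(\theta)\ge\Pr[s_1>\theta\ge s_2]>0$. In both cases the ratio of these two bounds tends to $1$ at the ends of $G$.

The proof uses three lemmas. Lemma 2 shows that a low workload forces the students' scores to be close to one another. Lemma 3 bounds the value of a score through its level sets. These sets can be arbitrary, and Lemma 4 compares them with cutoffs.

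We measure a bounded function $y$ of $t$ by the seminorm
$$\|y\|=\sup\frac{|y[\mu]-y[\mu']|}{\operatorname{TV}(\mu,\mu')},$$
taken over distinct $\mu,\mu'$ in $\{\mu_s:s\in G\}\cup\{\bar\mu\}$. By continuity, countably many pairs suffice. The seminorm respects $\simeq$ and is at most $\sup y-\inf y$. In particular, $\|p_i(r,\cdot)\|\le Rx(r)$.

**Lemma 2.** *A DSIC mechanism with workload $W$ yields a proper score $S$, with values in $[0,R]$ and $\operatorname{val}(S)\ge c$, such that*
$$\Lambda:=\mathbb E\max_i\|S(s_i)-H_q\|\le2RW,\qquad\text{where }H_q=\int S(s)f(s\mid q)\,ds.$$

*Proof.* Take the scores $S_i$ from Theorem 1. If $r$ and $r'$ differ only in coordinate $i$, then
$$\|S_i(r_i)-S_i(r_i')\|=\|p_i(r,\cdot)-p_i(r',\cdot)\|\le R\,(x(r)+x(r')).\tag{4}$$
Draw two signal profiles $\mathbf s,\mathbf s'$ independently given $q$. Let $I$ be the least index maximizing $\|S_i(s_i)-S_i(s_i')\|$. Exchanging $s_i$ and $s_i'$ preserves both the joint law and the event $\{I=i\}$. So the profile obtained from $\mathbf s$ by replacing $s_I$ with $s'_I$ has the same law as $\mathbf s$. Applying (4) to these two profiles gives
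$$\mathbb E\max_i\|S_i(s_i)-S_i(s_i')\|\le2RW.$$

The pairs $(s_i,s_i')$ are exchangeable, so the bound holds for every permutation of the scores. By convexity it holds when each $S_i$ is replaced by $S=\frac1n\sum_iS_i$. This average is proper and has value at least $c$. Finally, average over $\mathbf s'$ given $(q,\mathbf s)$ and use Jensen's inequality. ∎

Let $\beta=\mathbb E\operatorname{TV}(\mu_s,\bar\mu)$, and write $\delta(s,K)=\inf_{r\in K}\delta(s,r)$, with $\inf\emptyset=\infty$.

**Lemma 3.** *Let $S$ be proper and let $z$ be a bounded function of $t$. Put $\psi(s)=\|S(s)-z\|$ and $K_\ell=\{s:\psi(s)\le\ell\}$. Then*
$$\operatorname{val}(S)\le6\int_0^\infty\min\{\beta,\ \mathbb E\,\delta(s,K_\ell)\}\,d\ell.$$

*Proof.* Let $U(\mu)=\sup_r(S(r)-z)[\mu]$. Since $\mathbb E\mu_s=\bar\mu$, we have $\operatorname{val}(S)=\mathbb E\,U(\mu_s)-U(\bar\mu)$. Properness gives $U(\mu_r)=(S(r)-z)[\mu_r]$. Hence, for $\mu=\bar\mu$ or $\mu=\mu_{r'}$,
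$$U(\mu_r)-U(\mu)\le\psi(r)\operatorname{TV}(\mu_r,\mu).\tag{5}$$

Fix $s$, and let $\xi(\ell)=\min\{\operatorname{TV}(\mu_s,\bar\mu),\delta(s,K_\ell)\}$, which is nonincreasing in $\ell$. It suffices to show that $U(\mu_s)-U(\bar\mu)\le6\int_0^\infty\xi$, and then take expectations. If $\psi(s)=0$, this follows from (5).

Otherwise let $\ell_k=2^{-k}\psi(s)$ and $\nu_0=\mu_s$, and note that $\xi(\ell_0)=0$. For $k\ge1$, choose $\nu_k\in\{\bar\mu\}\cup\{\mu_r:r\in K_{\ell_k}\}$ within distance $\xi(\ell_k)+\varepsilon$ of $\mu_s$. Whenever $\nu_k\ne\bar\mu$, inequality (5) gives
$$U(\nu_k)-U(\nu_{k+1})\le\ell_k\big(\xi(\ell_k)+\xi(\ell_{k+1})+2\varepsilon\big),\qquad U(\nu_k)-U(\bar\mu)\le\ell_k.$$
Sum the first inequality until the sequence reaches $\bar\mu$. If it never does, the second inequality bounds the remainder by a quantity tending to zero. Letting $\varepsilon\to0$,
$$U(\mu_s)-U(\bar\mu)\le3\sum_{k\ge1}\ell_k\,\xi(\ell_k)\le6\int_0^\infty\xi(\ell)\,d\ell.\qquad∎$$

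The last lemma needs some notation. By (3), $V^+$ is nonincreasing and $V^-$ is nondecreasing. Both are continuous, and they tend to zero at the right and left ends of $G$ respectively. So there is $\theta^*$ with $V^+(\theta^*)=V^-(\theta^*)$. We have $V=V^+$ to its right and $V=V^-$ to its left. The triangle inequality and convexity of TV give
$$\beta\le2\,\mathbb E\,\delta(s,\theta^*)=4V(\theta^*).\tag{6}$$

For a Borel set $A\subseteq G$, write $P_q(A)=\Pr[s\in A\mid q]$ and $P(A)=\Pr[s\in A]$. Define
$$e_q(A)=\min\{P_q(A),1-P_q(A)\},\qquad\varphi(u)=\min\{1,nu\},\qquad\Phi(A)=\mathbb E\,\varphi(e_q(A)).$$
Let $D(A)$ be the probability that $A$ contains some but not all of the $n$ signals. On $[0,\frac12]$, the function $1-u^n-(1-u)^n$ is concave, increasing and at most $\varphi(u)$. It vanishes at $0$ and is at least $\frac12$ at $1/n$. Therefore
$$\Phi(A)/2\le D(A)\le\Phi(A).\tag{7}$$
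For $A=\{s>\theta\}$ we write $e_q(\theta)$ and $\Phi(\theta)$. The function $\Phi(\theta)$ is positive and continuous, and tends to zero at both ends of $G$.

Call a set $X$ *light at $\theta$* if $P_q(X)<e_q(\theta)$ for some $q$.

**Lemma 4.** *Let $\lambda>0$, and suppose $V(\theta)\le\kappa\max\{\Phi(\theta),\lambda\}$ for all $\theta$. Let $A$ be light at $\theta^*$. Put $K=G\setminus A$ and $d=\max\{\Phi(A),\lambda/4\}$. Then*
$$\min\{\beta,\ \mathbb E\,\delta(s,K)\}\le21\kappa d.$$

*Proof.* If $\Phi(\theta^*)\le5d$, then $\beta\le20\kappa d$ by (6). So assume $\Phi(\theta^*)>5d$, which implies $d<\frac15$. Let $M=(\theta_1,\theta_2)$ be the component of $\{\theta:\Phi(\theta)>4d\}$ containing $\theta^*$. Then $\Phi(\theta_1)=\Phi(\theta_2)=4d$, and $V\le\kappa\Phi$ on $[\theta_1,\theta_2]$. Put $B=A\cap M$.

**Step 1: $B$ is rare.** We first show that
$$X\text{ light at }\theta\quad\Longrightarrow\quad e_q(\theta)\le P_q(G\setminus X)\ \text{ for every }q.\tag{8}$$
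Take $q'$ with $P_{q'}(X)<e_{q'}(\theta)$. For $q\ge q'$, let $L=f(\theta\mid q)/f(\theta\mid q')$. Then
$$P_q(s\in X,\,s\le\theta)\le L\,P_{q'}(s\in X,\,s\le\theta)\le L\,P_{q'}(s\notin X,\,s>\theta)\le P_q(s\notin X,\,s>\theta).$$
The outer inequalities use the monotone likelihood ratio. The middle one is equivalent to $P_{q'}(X)\le P_{q'}(s>\theta)$. Adding $P_q(s\notin X,\,s\le\theta)$ to both ends gives $P_q(s\le\theta)\le P_q(G\setminus X)$. For $q<q'$, the mirror argument bounds $P_q(s>\theta)$. This proves (8).

By (8), $A$ and $K$ are never light at the same point. If neither is light at $\theta$, then $e_q(\theta)\le e_q(A)$ for all $q$, so $\Phi(\theta)\le d$ and $\theta\notin M$. Lightness is an open condition in $\theta$, and $M$ is connected. Hence $A$ is light throughout $M$, and $e_q(\theta)\le P_q(K)$ for all $\theta\in M$ and all $q$.

If $P_q(K)\ge\frac12$, then $P_q(B)\le P_q(A)=e_q(A)$. If $P_q(K)<\frac12$, the continuous function $P_q(s\le\theta)$ stays on one side of $\frac12$ on $M$. In that case
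$$P_q(B)\le P_q(M)\le\sup_{\theta\in M}e_q(\theta)\le P_q(K)=e_q(A).$$
We conclude that
$$P(B)\le\mathbb E\,\varphi(P_q(B))\le d.\tag{9}$$

**Step 2: intervals inside $B$.** Let $Z=\{q:nP_q(B)\ge1\}$, and define a measure on $G$ by
$$\omega(J)=\Pr[s\in J,\,q\in Z]+n\Pr[s\in J,\,q\notin Z].$$
By (9), $\pi(Z)\le d$ and $\omega(B)\le d$. We claim that every interval $J=(a,b)\subseteq B$ with $a\ge\theta^*$ satisfies
$$\mathbb E[\delta(a,s);\,s\in J]\le8\kappa\,\omega(J).\tag{10}$$

Write $T_q=P_q(s>a)$ and $u=\mathbb E\,T_q$, and note that
$$4d<\Phi(a)\le\mathbb E\,\varphi(T_q)\le nu.$$
By (3), the left side of (10) is at most $P(J)V^+(a)/u\le\kappa P(J)\Phi(a)/u$. If $u\ge\Phi(a)/8$, this proves (10).

Suppose instead that $u<\Phi(a)/8$. The sets $\{q:T_q>\frac12\}$ and $Z$ then each have prior mass below $\Phi(a)/4$. So the remaining qualities contribute at least $\Phi(a)/2$ to $\mathbb E\,\varphi(T_q)$. Put $\eta=\Pr[s\in J,\,q\notin Z]$. By averaging, some $q'\notin Z$ with $T_{q'}\le\frac12$ satisfies
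$$P_{q'}(J)\le\frac{2\eta}{\Phi(a)}\,\varphi(T_{q'}).$$
We compare every quality with $q'$.

- Let $q\ge q'$. Conditional on $s>a$, the signal is stochastically larger under $q$ than under $q'$. So $P_q(J)/T_q\le P_{q'}(J)/T_{q'}\le2n\eta/\Phi(a)$.
- Let $q<q'$ and $L=f(a\mid q)/f(a\mid q')$. Then $1\ge P_q(s\le a)\ge L\,P_{q'}(s\le a)\ge L/2$. So $P_q(J)\le L\,P_{q'}(J)\le4\eta/\Phi(a)$.

Integrating these bounds over $Z$ and adding $\eta$ gives
$$P(J)\le\eta+\frac{2n\eta u}{\Phi(a)}+\frac{4\eta d}{\Phi(a)}\le2\eta+\frac{2n\eta u}{\Phi(a)}.$$
Since $\Phi(a)\le nu$, we get $P(J)\Phi(a)/u\le4n\eta\le4\omega(J)$, which proves (10). The mirror statement holds for intervals to the left of $\theta^*$.

**Step 3: adding up.** If $(\theta,\theta')\subseteq B$, then (9) and subadditivity of $\varphi$ give $|\Phi(\theta)-\Phi(\theta')|\le d$. Since $\Phi(\theta^*)>5d$ and $\Phi(\theta_2)=4d$, the set $K$ must meet $(\theta^*,\theta_2)$. Let $a_2$ be the supremum of this intersection. It lies in the closure $\bar K$, and $\Phi(a_2)\le5d$. Therefore
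$$\mathbb E[\delta(s,K);\,s>a_2]\le V^+(a_2)\le5\kappa d.$$
Define $a_1$ symmetrically. Signals below $a_1$ contribute at most another $5\kappa d$, and signals in $\bar K$ contribute nothing.

The set $(a_1,a_2)\setminus(\bar K\cup\{\theta^*\})$ is a countable disjoint union of open intervals contained in $B$. Measure each signal's distance to the endpoint of its interval nearer to $\theta^*$. By (10), these distances contribute at most $8\kappa\,\omega(B)\le8\kappa d$ in expectation. Each such endpoint lies in $\bar K$ or equals $\theta^*$.

If $\theta^*\notin\bar K$, we must add $P(J_0)\,\delta(\theta^*,K)$, where $J_0\subseteq B$ is the component of $G\setminus\bar K$ containing $\theta^*$. By (9), $P(J_0)\le d<\frac15$. By (3), every $s\notin J_0$ has $\delta(\theta^*,s)\ge\delta(\theta^*,K)$. Hence
$$\tfrac45\,\delta(\theta^*,K)\le\mathbb E\,\delta(\theta^*,s)=2V(\theta^*)\le2\kappa.$$
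The added term is at most $2.5\kappa d$, so the total is at most $(5+5+8+2.5)\kappa d\le21\kappa d$. ∎

*Proof of Theorem 3.* Take $S$, $H_q$ and $\Lambda$ from Lemma 2, and write $\Phi^*=\Phi(\theta^*)$. By averaging, there is a quality $q^*$ with
$$\mathbb E\big[\max_i\|S(s_i)-H_{q^*}\|\ \big|\ q=q^*\big]\le\frac{\Lambda}{\Phi^*}\,\varphi(e_{q^*}(\theta^*)).\tag{11}$$
Apply Lemma 3 with $z=H_{q^*}$, so that $\psi\le2R$. If $W=0$, then (11) gives $\psi=0$ almost everywhere, and Lemma 3 gives $c\le0$. Hence $W>0$. Set
$$\lambda=W,\qquad\kappa=\sup_\theta\frac{V(\theta)}{\max\{\Phi(\theta),W\}},\qquad A_\ell=\{s:\psi(s)>\ell\}.$$

By Markov's inequality and (11),
$$\tfrac12\varphi(P_{q^*}(A_\ell))\le1-(1-P_{q^*}(A_\ell))^n\le\frac{\Lambda}{\ell\,\Phi^*}\,\varphi(e_{q^*}(\theta^*)).$$
So $A_\ell$ is light at $\theta^*$ whenever $\ell>\ell_0:=2\Lambda/\Phi^*$. Use Lemma 4 for these levels and (6) for the others. For every $\ell>0$ we obtain
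$$\min\{\beta,\mathbb E\,\delta(s,K_\ell)\}\le\kappa\Big(21\,\Phi(A_\ell)+\tfrac{21}4W+4\Phi^*\,\mathbf 1\{\ell\le\ell_0\}\Big).$$
The left side vanishes for $\ell\ge2R$. By (7) and the triangle inequality,
$$\int_0^\infty\Phi(A_\ell)\,d\ell\le2\int_0^\infty D(A_\ell)\,d\ell=2\,\mathbb E\big[\max_i\psi(s_i)-\min_i\psi(s_i)\big]\le4\Lambda.$$
Lemmas 2 and 3 now give
$$c\le6\kappa\,(84\Lambda+10.5\,RW+8\Lambda)\le1167\,\kappa RW.\tag{12}$$

For (a), inequality (12) shows that $\kappa>c/(1200RW)$. Since $v\ge V/2$ and $D\le\Phi$, some $\theta$ satisfies
$$v(\theta)\ge\frac{c\,\max\{D(\theta),W\}}{CRW}.\tag{13}$$
With cap $CR$, the mechanism of Lemma 1 has $x\le W/\max\{D(\theta),W\}\le1$. Its workload is $xD(\theta)\le W$.

Part (b) is trivial if $\gamma=0$. Otherwise $\kappa\le2/\gamma$, so (12) gives $W\ge\gamma c/(2334R)$. For (c), choose $\theta$ with $D(\theta)/v(\theta)\le\frac{2400}{2334}\gamma$. Lemma 1 applies whenever $c/R\le v(\theta)$, and gives workload at most $CW$. ∎

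## 4 Comparing Mechanisms

### 4.1 Analytic Comparisons

When quality is binary, as in Zarkoob et al., beliefs lie on a line. Proper scores then decompose into cutoffs (Schervish, 1989), and the constant in the lower bound becomes much smaller.

**Theorem 4.** *In the setting of Theorem 3, suppose $Q=\{0,1\}$ and $f(s\mid1)/f(s\mid0)$ is strictly increasing. Then every DSIC mechanism has workload at least $\gamma c/(8R)$.*

*Proof.* Write $g_q$ for the law of $t$ given $q$. Let $m(s)=\Pr[q=1\mid s]$ and $\alpha=\operatorname{TV}(g_0,g_1)$, so that $\delta(s,s')=\alpha|m(s)-m(s')|$. If a DSIC mechanism exists, then $\delta$ is not identically zero, so $\alpha>0$ and $m$ is strictly increasing.

Take $S$ from Lemma 2. The function $U(m)=\sup_rS(r)[(1-m)g_0+mg_1]$ is convex, and $S(s)[g_1]-S(s)[g_0]$ is a subgradient at $m(s)$. Let $\zeta$ be the measure $U''/\alpha$, pulled back to $G$ by $m$. Then $\|S(s)-S(s')\|\ge\zeta((s,s'))$ for $s<s'$, and therefore
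$$\int D(\theta)\,\zeta(d\theta)\le\mathbb E\max_{i,j}\|S(s_i)-S(s_j)\|\le2\Lambda\le4RW.$$
Expanding $U$ in hinge functions gives
$$c\le\mathbb E\,U(m(s))-U(\mathbb E\,m(s))=\int\min\{\mathbb E(m(s)-y)^+,\ \mathbb E(y-m(s))^+\}\,U''(dy)=\int V\,d\zeta.$$
Since $\gamma V\le2\gamma v\le2D$, we obtain $\gamma c\le8RW$. ∎

Next we compare cutoff mechanisms with the classes studied earlier.

**Corollary 1.** *Every DSIC mechanism that is check-only, or that calls the TA with a fixed probability, has workload at least $c/R$. In contrast, let $q\sim N(0,1)$, let all graders have additive $N(0,\sigma^2)$ noise, and put $\rho=1/(1+\sigma^2)$. If $c/R\le\arcsin(\rho)/(2\pi)$, some DSIC cutoff mechanism has workload at most*
$$\frac cR\cdot\frac{2(n-1)\arccos\rho}{\arcsin\rho}.$$
*For fixed $n$ and $c/R<\frac14$, this tends to zero as $\sigma\to0$.*

*Proof.* In a check-only mechanism, a truthful student among truthful peers expects at most $RW$, and this must cover $c$. Now suppose the TA is called with fixed probability $W$, and let the peers make constant reports. A student who draws her report from the marginal signal distribution, without effort, has the same expected unchecked reward as a truthful one. She loses at most $RW$, so again $RW\ge c$.

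In the Gaussian model take $\theta=\tau=0$. Any two signals have correlation $\rho$, and both are positive with probability $\frac14+\arcsin(\rho)/(2\pi)$. Hence $v(0)=\arcsin(\rho)/(2\pi)$, and two students disagree with probability $\arccos(\rho)/\pi$. A union bound gives $D(0)\le(n-1)\arccos(\rho)/\pi$, and Lemma 1 finishes the proof. ∎

### 4.2 Numerical Comparisons

With three students, a split means that exactly two of the three pairs disagree, so $D(0)=3\arccos(\rho)/(2\pi)$. The table evaluates the resulting workload for $R/c=25$.

| Correlation $\rho$ between graders | Cutoff mechanism at $\theta=0$ | Lower bound for check-only and fixed-probability mechanisms |
|---|---|---|
| 0.90 | 0.048 | 0.040 |
| 0.95 | 0.030 | 0.040 |
| 0.99 | 0.012 | 0.040 |

## 5 Heterogeneous Signal Distributions

Theorems 1 and 2 already allow each student her own noise and cost. Theorem 3 extends when every student has a peer of the same kind, with a loss equal to the number of kinds.

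**Theorem 5.** *Consider a smooth, identifiable, ordered model whose students form $k$ homogeneous groups, each of size at least two. Suppose some DSIC mechanism with cap $R$ has workload $W$. Then running one suitable cutoff mechanism per group, with cap $2400kR$, is DSIC and has workload at most $W$.*

*Proof.* Fix a group. In the proof of Lemma 2, restrict the index $I$ and the average of the scores to that group. The bound $\Lambda\le2RW$ still holds, with the maximum taken over the group. The rest of the argument uses only that group's signals, so (13) gives a cutoff for the group. With cap $2400kR$, its mechanism requests the TA with probability at most $W/k$.

Call the TA when any group requests it, and use the TA's signal only for the groups that did. Each student's expected reward is unchanged, and a union bound gives workload at most $W$. ∎

## 6 Conclusion

For smooth, identifiable continuous signals, we have characterized all DSIC spot-checking mechanisms and shown how the best design depends on whether unchecked students can be rewarded. If they cannot, and the TA's signal is complete, personal checking is exactly optimal. If they can, and students are homogeneous with ordered signals, it suffices up to a constant factor in rewards to have the TA settle pass/fail disputes.

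Several questions remain. We expect that the constant 2400 is far from tight, and we do not know whether the factor $k$ in Theorem 5 is needed. Our lower bounds cover finite reporting scales but need continuous underlying signals, because with discrete signals the incentive constraints can have slack and the envelope identity is lost. Finally, we treated a single assignment with known distributions. A cutoff mechanism has only two pass marks and one checking probability to set, which makes it a natural candidate for learning across repeated assignments.
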